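# Deterministic $k$-Means for Streams with Deletions: Memory Bounds for One and Many Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory that a deterministic algorithm needs for Euclidean $k$-means when a multiset of sparse points arrives as a stream of insertions and deletions. Our two lower bounds are unconditional. They hold for fixed $\varepsilon$ and sufficiently large $k$, on streams of length polynomial in $k$.

First, computing a $(k,\varepsilon)$-coreset in $p$ passes takes $k^{2^{-50p}/\varepsilon^2}$ bits when $\varepsilon\le 2^{-25p}$. Second, for any number of passes and any $\varepsilon>0$, finding a $(1+\varepsilon)$-approximate solution requires passes $\times$ memory $\ge k^{1+\Omega(\log(1+1/\varepsilon))}$.

We also give a one-pass linear sketch for both tasks. Up to factors polynomial in the sparsity and in logarithms, its size is $k$ raised to a power arbitrarily close to $(1+2/\varepsilon)^2$. Its matrix is hard-wired, and we do not bound its running time.

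Hence the exponent of $k$ is $\Theta(1/\varepsilon^2)$ for coresets in any constant number of passes, as in the coreset size of Barger and Feldman. For $\alpha$-approximation with $\alpha\ge2$, it is $1+\Theta(1/\alpha)$, even with $k^{o(1)}$ passes.

## 1 Background

**Clustering.** The $k$-means problem asks for $k$ centers in $\mathbb R^d$ that minimize the total squared distance from the input points to their nearest centers. For documents or graph neighborhoods, $d$ is large and each point has few nonzero entries.

**Coresets.** A coreset is a small weighted set whose cost is close to that of the input for every choice of centers. Barger and Feldman [BF15] constructed, without randomness, a coreset of $k^{O(1/\varepsilon^2)}$ sparse points. Their goal was to cluster streamed and distributed sparse data in memory essentially independent of $d$. Random sampling gives coresets of size polynomial in $k/\varepsilon$, so their exponent $1/\varepsilon^2$ looks like an artifact of the construction.

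**Streams with deletions.** When points can also be deleted, the merge-and-reduce method of [BF15] no longer applies, and the standard replacements are randomized. We ask what determinism costs in this setting, and whether reading the stream again removes that cost.

## 2 Related Work

**Deterministic constructions.** The coreset of [BF15] refines that of [FSS13]. For insertion-only streams, Cohen-Addad, Saulpic and Schwiegelshohn [CSS23] obtain deterministic memory $\mathrm{poly}(k,d,1/\varepsilon,\log n)$.

**Sampling under deletions.** Following [FS05, BFLSY17], Hu, Song, Yang and Zhong [HSYZ18] compute a coreset in one randomized pass with $\tilde O(k)\,\mathrm{poly}(d,\log\Delta,1/\varepsilon)$ bits. Here $\Delta$ bounds the coordinates, and repeated points cost another logarithmic factor. Clustering against adaptive adversaries is studied in [GJK+26]. We know of no earlier lower bound that separates deterministic from randomized $k$-means under deletions by a power of $k$.

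**Linear sketches.** Reductions from streaming algorithms to linear sketches appear in [Gan08, LNW14, AHLW16, KP20]. For approximation problems they need streams of at least exponential length. Shorter streams are treated in [HLY19] for modular updates and in [JLY26]. We prove our own deterministic version, with many passes and no negative multiplicities.

**Borrowed tools.** The lower bounds use bounded indistinguishability [NS94, BIVW16], coset coding [OW84], masking in the style of the pattern matrix method [She11], and leverage reweighting [CLM+15]. They also use planted parities [FPV15], the covering view of $k$-means [ACKS15], and the noisy hypercube familiar from nearest neighbor lower bounds [PTW10]. The exponent of our sketch is the space exponent of data-independent near neighbor filters with subpolynomial query time [ALRW17, Chr17].

## 3 Our contribution

We prove the following for deterministic algorithms on streams with deletions.

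1. For every constant number of passes and small $\varepsilon$, coresets take memory $k^{\Theta(1/\varepsilon^2)}$.
2. No algorithm finds a $(1+\varepsilon)$-approximate solution with both memory and number of passes bounded by $\mathrm{poly}(k,d,1/\varepsilon,\log n)$. Such algorithms exist if we allow randomness or forbid deletions.
3. For every constant $\alpha\ge2$, the optimal product of passes and memory for $\alpha$-approximation is $k^{1+\Theta(1/\alpha)}$.

The main new construction is a tree of secret-sharing schemes in which each level hides the keys of the next. One pass can uncover only one level.

**Running time and limitations.** We count only the bits kept between updates. The lower bounds therefore allow unlimited computation, and the upper bound is not claimed to be efficient. The hard streams contain repeated points. For small $\varepsilon$, our bounds leave the exponent between $\log(1/\varepsilon)$ and $1/\varepsilon^2$ when only a solution is required, or when the number of passes is unrestricted.

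## 4 Notation and Main Results

Logarithms are to base 2. Let $U$ be the set of vectors in $\{-\Delta,\dots,\Delta\}^d$ with at most $s$ nonzero entries. Put $\Lambda=s\log(4d\Delta)$, so that $\log|U|=O(\Lambda)$. We write $u\cdot v$, $|v|_1$ and $|v|_2$ for the usual inner product and norms.

**$k$-Means clustering.** A weighted set is a nonnegative vector $P\in\mathbb R^U$. For a set $Q\subset\mathbb R^d$ of at most $k$ centers, let
$$\mathrm{cost}(P,Q)=\sum_xP(x)\,\mathrm{dist}^2(x,Q),\qquad \mathrm{opt}(P)=\min_Q\mathrm{cost}(P,Q).$$

**Coreset.** A weighted set $C$ is a $(k,\varepsilon)$-coreset for $P$ if $|\mathrm{cost}(C,Q)-\mathrm{cost}(P,Q)|\le\varepsilon\,\mathrm{cost}(P,Q)$ for every such $Q$. Theorem 1 applies to any output from which these estimates can be read, including the coresets with an additive weight of [BF15].

**Streams.** A stream has at most $n$ updates, each inserting or deleting one copy of a point. It is *valid* if no multiplicity ever becomes negative. An algorithm with $S\ge1$ bits has at most $2^S$ states, an arbitrary transition function for each pass, and an arbitrary output function. It must be correct on all valid streams.

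**Theorem 1 (Coresets in few passes).** Let $p\ge1$, let $0<\varepsilon\le2^{-25p}$, and let $k$ be sufficiently large in terms of $\varepsilon$. Every deterministic $p$-pass algorithm that returns a $(k,\varepsilon)$-coreset uses at least $k^{2^{-50p}/\varepsilon^2}$ bits. This holds for $0/1$ points with $d\le k$, $s=O(\varepsilon^{-2}\log(1/\varepsilon))$ and $n=k^{O(1/\varepsilon^2)}$.

**Theorem 2 (Solutions in any number of passes).** There is an absolute constant $c_1>0$ with the following property. Let $\varepsilon>0$, and let $k$ be sufficiently large in terms of $\varepsilon$. Suppose a deterministic algorithm with $p$ passes and $S$ bits returns either $k$ centers of cost at most $(1+\varepsilon)\mathrm{opt}(P)$, or a number in $[\mathrm{opt}(P),(1+\varepsilon)\mathrm{opt}(P)]$. Then
$$pS\ge k^{1+c_1\log(1+1/\varepsilon)}.$$
This holds for $0/1$ points with $d\le2k$, $s=O(\log k)$ and $n=k^{O_\varepsilon(1)}$.

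**Theorem 3 (One pass).** Fix $\varepsilon,\beta>0$. For all $k,s,d,\Delta$ and $n\ge2$, there is a deterministic linear sketch, with a hard-wired matrix, of
$$k^{(1+2/\varepsilon)^2+\beta}\cdot\Lambda^{O_{\varepsilon,\beta}(1)}\log n$$
bits that determines a $(1+\varepsilon)$-approximate solution and a $(k,\varepsilon)$-coreset of $s$-sparse points.

Sketches computed on different machines can be added without any loss of accuracy.

## 5 Coreset Construction

We use the following fact twice. Every $m$-dimensional subspace of $\mathbb R^X$ has a basis $(c_y)_{y\in Y}$, where $Y\subseteq X$ and $|Y|=m$, such that
$$c_y(y')=\mathbf 1[y=y']\quad(y'\in Y),\qquad |c_y(x)|\le1\quad(x\in X).\tag{1}$$
To see this, choose an $m\times m$ minor of largest absolute value in a basis matrix and apply Cramer's rule.

**Lemma 1.** Let $\phi_1,\dots,\phi_N$ be unit vectors in a Hilbert space, and let $\eta\in(0,1)$. There is an integer matrix $A$ with $m=O(\eta^{-2}\log 2N)$ rows and entries $O(m/\eta)$ such that $Av=0$ implies $\|\sum_iv_i\phi_i\|\le\eta|v|_1$.

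*Proof.* Carl and Pajor [CP88] show that, for every $m$, some subspace of $\mathbb R^N$ of codimension at most $m$ satisfies $\|\sum v_i\phi_i\|\le O(\sqrt{\log(2N)/m})\,|v|_1$. Choose $m$ to make this factor at most $\eta/3$.

Take a basis (1) of the orthogonal complement. Round its entries to multiples of $\eta/(3m)$ and rescale to integers. If $v$ is in the kernel of the result, then $v-\sum_y(c_y\cdot v)e_y$ lies in the original subspace and is within $\eta|v|_1/3$ of $v$ in $|\cdot|_1$. The triangle inequality finishes the proof. ∎

**Parameters.** Fix $c>1$ with $c^2$ slightly below $1+\varepsilon$, and put $E=(c^2-1)^2/(4c^2)$. Then fix a sufficiently small $\gamma\in(0,E)$. Constants in this section and the next may depend on $\varepsilon$ and $\beta$.

Use the scales $R_j=(1+\gamma)^jR_0$ for $0\le j\le j^*$. Here $R_0^2=\gamma/36$, and $j^*=O(\Lambda)$ is the first index with $R_{j^*}\ge\mathrm{diam}(U)/\gamma$. Put
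$$K=k(1+\log|U|),\qquad\eta=\frac{\gamma^3}{32j^*\log^2|U|},$$
$$V=\max\{(k/\eta)^{1/(E-\gamma)},\ \eta^{-1/\gamma^2}\},\qquad J=V^{1+2\gamma}.$$

**Partitions.** For $j\ge1$ let $r_j=\gamma R_j/(2\log|U|)$. We partition $U$ into parts of radius at most $\gamma R_j$, so that every ball of radius $r_j$ meets at most $1+\log|U|$ parts.

This is standard ball growing [LS93]. Grow a ball among the available points in steps of $2r_j$, stopping when the next step would at most double its size. Make it a part, postpone the next shell to a later phase, and repeat. Each phase assigns at least half of the remaining points, and its parts are more than $2r_j$ apart.

For $j=0$ use singletons and $r_0=1/3$. For $v\in\mathbb R^U$, let $v_j$ be the vector of its sums over the parts at scale $j$.

**Features.** At scale $j\ge1$, let $N_x$ be the Gaussian density with mean $x$ and covariance $R_j^2I/(2\ln V)$. Let $\phi_x\in L^2(\mathbb R^{d+1})$ be the indicator of $\{(z,t):0\le t\le N_x(z)\}$. This is a unit vector.

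**Algorithm overview.** Use Lemma 1 for the standard basis at every scale $j\ge0$, and for the features of the centers of the parts at every scale $j\ge1$. Stack these matrices with an all-ones row. This gives a matrix $A$ such that $Av=0$ implies
$$v\cdot\mathbf 1=0,\qquad |v_j|_2\le\frac{|v_j|_1}{2\sqrt K},\qquad\Big\|\sum_{\text{centers }x}v_j(x)\phi_x\Big\|\le\frac{\eta\,|v_j|_1}{\sqrt{kJ}}.\tag{2}$$

> **Algorithm 1**
> 1. Maintain $AP$ by adding or subtracting one column of $A$ per update.
> 2. Return, as the coreset, a basic solution $C\ge0$ of $AC=AP$.
> 3. Return, as the solution, a set $Q$ that minimizes $C\cdot\tau_Q$ to within a factor $1+\gamma$, with $\tau_Q$ from Lemma 3.

## 6 Proof of Correctness

The first lemma shows that the sketch can count the points that are far from $Q$.

**Lemma 2.** For every $Q$ and $j\ge1$ there is $\chi_j:U\to[0,1]$ such that:

- $\chi_j(x)=0$ if $\mathrm{dist}(x,Q)\le(1-\gamma)R_j$;
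- $\chi_j(x)=1$ if $\mathrm{dist}(x,Q)\ge(c+\gamma)R_j$;
- $|v\cdot\chi_j|\le2\eta|v_j|_1$ whenever $Av=0$.

*Proof.* Let $F(x)=\int\min\{N_x,J\max_{q\in Q}N_q\}\in[0,1]$. This is the inner product of $\phi_x$ with an indicator of norm at most $\sqrt{kJ}$. Completing the square gives, for real $t$,
$$\int N_x^{1-t}N_q^t=V^{-t(1-t)|x-q|_2^2/R_j^2}.$$
If $|x-q|_2\le R_j$ for some $q\in Q$, then
$$1-F(x)\le\int(N_x-JN_q)_+\le J^{-\gamma}\int N_x^{1+\gamma}N_q^{-\gamma}\le V^{-\gamma^2}\le\eta.$$
If $\mathrm{dist}(x,Q)\ge cR_j$, take $t=(c^2-1)/(2c^2)$ to get
$$F(x)\le\sum_qJ^t\int N_x^{1-t}N_q^t\le kV^{\gamma-E}\le\eta.$$
Round $1-F$ to $0$ in the first case and to $1$ in the second. Let $\chi_j(x)$ be the resulting value at the center of the part containing $x$. By (2), the unrounded function contributes at most $\eta|v_j|_1$ to $|v\cdot\chi_j|$, and so does the rounding. ∎

**Lemma 3.** Fix $Q$ and write $\rho(x)=\mathrm{dist}(x,Q)$. There is $\tau_Q\in\mathbb R^U$ with
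$$\frac{\rho^2}{(1+\gamma)^2(c+\gamma)^2}\le\tau_Q\le\frac{\rho^2}{(1-\gamma)^2}\tag{3}$$
such that $Av=0$ implies $|v\cdot\tau_Q|\le\gamma W$, where $W=\sum_x|v(x)|\rho(x)^2$.

*Proof.* If $\max\rho>R_{j^*}$, the constant function $\max\rho^2$ works. Assume otherwise.

At most $K$ parts at scale $j$ come within $r_j$ of $Q$. By (2) and Cauchy–Schwarz, they carry at most half of $|v_j|_1$. Hence $|v_j|_1\le2W/r_j^2$.

Let $\tau=\sum_{j\ge1}(R_j^2-R_{j-1}^2)\chi_j$. By Lemma 2,
$$|v\cdot\tau|\le\sum_{j\ge1}4\eta WR_j^2/r_j^2=\gamma W/2.$$
By telescoping, $\tau$ satisfies the upper bound in (3) and misses the lower bound by at most $R_0^2$. Raise it to the lower bound where necessary. This changes $v\cdot\tau$ by at most $R_0^2|v_0|_1\le18R_0^2W=\gamma W/2$. ∎

**Proof of Theorem 3.** Apply Lemma 3 to $v=P-C$. By (3), $W=O(P\cdot\tau_Q+C\cdot\tau_Q)$, with a constant independent of $\gamma$. So $C\cdot\tau_Q=(1\pm O(\gamma))P\cdot\tau_Q$ for every $Q$.

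By (3) again, the costs of $P$ and $C$ agree to within a factor $c^2(1+O(\gamma))\le1+\varepsilon$. The solution in Step 3 has the same bound on its approximation factor.

The matrix has $kJ\Lambda^{O(1)}=k^{1+(1+2\gamma)/(E-\gamma)}\Lambda^{O(1)}$ rows, and each counter needs $O(\log(nk\Lambda))$ bits. As $\gamma\to0$ and $c^2\to1+\varepsilon$, the exponent of $k$ tends to $(1+2/\varepsilon)^2$. ∎

## 7 Proof of the Lower Bounds

In this section $X$ is a finite set of points. Functions on $X$ are viewed as densities, with $\langle f,g\rangle=\mathbb E_{x\in X}f(x)g(x)$. Costs are normalized in the same way.

### 7.1 From streams to a linear game

**Lemma 4.** Fix a deterministic algorithm with $p$ passes and $S$ bits, a set $X$ of $\nu$ points, and $\xi\in(0,1)$. There are a number $R$, subspaces $L_\ell=L_\ell(f_1,\dots,f_{\ell-1})\subseteq\mathbb R^X$ of dimension at most $4pS$ for $\ell\in[p]$, and an output $\mathrm{out}(f_1,\dots,f_p)$, with the following property.

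Call $f_1,\dots,f_{p+1}$ *legal* if they are nonnegative, have mean at most $2$, and satisfy $f_{\ell+1}-f_\ell\perp L_\ell$ for all $\ell\in[p]$. For every legal sequence there is a valid stream of length $(\nu p/\xi)^{O(1)}$ on which the algorithm returns $\mathrm{out}(f_1,\dots,f_p)$, and whose final multiset $P$ satisfies
$$f_{p+1}\le P/R\le f_{p+1}+\xi.$$

*Proof.* Put $T=128\nu^4R$, with the integer $R$ chosen at the end. The stream consists of segments numbered $p,p-1,\dots,1$, in this order, followed by a tail. A segment has $T$ blocks. A block inserts a subset $\zeta\in\{0,1\}^X$ in a fixed order. Initially all blocks are independent and uniform.

We treat the passes in order. When pass $\ell$ starts, its initial state is already determined by $f_1,\dots,f_{\ell-1}$.

*Step 1: fixing states.* Process segments $p,\dots,\ell$ in turn. For the current segment, consider the sequence of $T$ states reached after its blocks in pass $\ell$. It has at most $2^{ST}$ values.

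The sum of the blocks has total variance at most $T\nu/4$. So, with probability at least $3/4$, conditioning on the state sequence moves the mean of this sum by at most $\sqrt{T\nu}$ in $|\cdot|_2$. Condition on such a sequence of probability at least $2^{-ST-1}$. This restricts each block separately, so the blocks remain independent.

*Step 2: defining $L_\ell$.* Let block $t$ of segment $\ell$ now have mean $\bar\zeta_t$, covariance $\Gamma_t$, and largest atom $2^{h_t-\nu}$. Then $h_t\ge0$ and $\sum_th_t\le p(ST+1)$. Let $L_\ell$ be spanned by the eigenvectors of $\Gamma=\frac1T\sum_t\Gamma_t$ with eigenvalue at most $1/(32\nu^2)$.

Put $m=\dim L_\ell$ and take a basis (1). Consider the event that $|c_y\cdot(\zeta_t-\bar\zeta_t)|<1/2$ for all $y\in Y$. By Chebyshev's inequality, its failure probability averaged over $t$ is at most $4m\nu/(32\nu^2)\le1/8$. So it has probability at least $1/2$ for at least $3T/4$ blocks.

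On this event, $\zeta_t$ is determined by its $\nu-m$ coordinates outside $Y$. These blocks therefore have $h_t\ge m-1$. It follows that $m\le1+\frac43p(S+1)\le4pS$.

*Step 3: realizing $f_\ell$.* Put $e_0=p(p+1)\sqrt{T\nu}$. If $\ell=1$, let the tail change the multiplicity of each $x$ monotonically by $\lceil Rf_1(x)+e_0-pT/2\rceil$.

If $\ell>1$, we fix segment $\ell-1$, using its matrix $\Gamma$. Since $f_\ell-f_{\ell-1}\perp L_{\ell-1}$, the equation $T\Gamma\theta=R(f_\ell-f_{\ell-1})$ has a solution with
$$|\theta|_1\le\sqrt\nu\cdot32\nu^2\cdot4\nu R/T\le1.$$
Multiply the law of block $t$ by $1+\theta\cdot(\zeta-\bar\zeta_t)$. The result is a probability law within the old support, and the mean of the segment's sum moves by exactly $R(f_\ell-f_{\ell-1})$. Fix an outcome whose sum is within $\sqrt{T\nu}$ of the new mean. It is consistent with all earlier passes.

Everything after segment $\ell$ is now fixed, so the final state of pass $\ell$ is determined.

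*Conclusion.* After pass $p$ the output is determined. Apply Step 3 once more, with $f_{p+1}$, to fix segment $p$. The sum of segment $\ell$ is within $(p+1)\sqrt{T\nu}$ of $\frac T2\mathbf 1+R(f_{\ell+1}-f_\ell)$. Adding the tail gives
$$Rf_{p+1}\le P\le Rf_{p+1}+2e_0+1.$$
Deletions occur only in the tail, so the stream is valid. Taking $R=\Theta(p^4\nu^5/\xi^2)$ gives $2e_0+1\le\xi R$. ∎

For prefixes that are not legal, we set $L_\ell=\{0\}$. The next lemma turns a change that $L$ barely sees into one that $L$ does not see at all.

**Lemma 5.** Let $\dim L\le m$ and $\delta\in(0,1)$. There is $\omega:X\to[0,1]$, equal to $1$ outside a $\delta$ fraction of $X$, such that an orthonormal basis $(\varphi_i)$ of $\omega L=\{\omega a:a\in L\}$ satisfies $\sum_i\varphi_i(x)^2\le m/\delta$ for all $x$.

Let $\Pi$ be the orthogonal projection onto $\omega L$. Then $\omega(\psi-\Pi\psi)\perp L$ for every $\psi$. If $\psi$ is random and $\mathbb E\langle a,\psi\rangle^2\le\lambda\langle a,a\rangle$ for all $a$, then
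$$\mathbb E\|\Pi\psi\|_\infty^2\le m^2\lambda/\delta.\tag{4}$$

*Proof.* The reweighting lemma of [CLM+15] states that, in a matrix with $m$ columns, all leverage scores can be made at most $t$ by multiplying at most $m/t$ rows by numbers in $[0,1]$. Take $t=m/(\delta|X|)$.

Orthogonality follows from $\langle\omega(\psi-\Pi\psi),a\rangle=\langle\psi-\Pi\psi,\omega a\rangle$. Finally, Cauchy–Schwarz gives $\Pi\psi(x)^2\le(m/\delta)\sum_i\langle\varphi_i,\psi\rangle^2$. ∎

### 7.2 Coresets in few passes

**Lemma 6** ([NS94, BIVW16]). Let $\gamma\in(0,1)$ and $n'\ge4D^2/\gamma$. There are distributions $\mathcal D_0,\mathcal D_1$ on $\{0,1\}^{n'}$ with equal marginals on every $D$ coordinates, such that $\Pr_{\mathcal D_b}[\mathrm{OR}\ne b]\le\gamma$.

*Proof.* Otherwise, by linear programming duality, a polynomial of degree at most $D$ approximates OR within $(1-\gamma)/2$. Its symmetrization lies in $[-1/2,3/2]$ on $\{0,\dots,n'\}$ and rises by at least $\gamma$ from $0$ to $1$. By the discrete Markov inequality in [NS94], such a polynomial has degree at least $\sqrt{\gamma n'/(\gamma+2)}>D$. ∎

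**Parameters.** Put
$$B=\Big\lfloor\Big(\frac{2^{-2p-18}}{p\varepsilon}\Big)^2\Big\rfloor\ge1,\quad D=64B,\quad h=\lceil\log(40p^2D^2)\rceil,\quad w=2^{p+7}h,\quad r=Bw.$$

**The tree.** Nodes lie on levels $1,\dots,p$ and are divided into groups. Level $p$ has one group. For $\ell<p$, level $\ell$ has one group for every pair $(v,\kappa)$, where $v$ is a node of level $\ell+1$ and $\kappa\in\mathbb F_2^h$. If level $\ell$ has $o_\ell$ groups, each of them has $40p^2D^2o_\ell$ nodes.

We have $\log o_{\ell-1}+2h\le2(\log o_\ell+2h)$. So every level has at most $N=2^{2^{p+1}h}$ nodes, and $w\ge64\ln N$. Number the nodes of each level by elements of $[N]$.

**Windows.** There are sets $W_1,\dots,W_N\subseteq[r]$ of size $w$ such that
$$|I|\le r/8\ \Longrightarrow\ |I\cap W_v|>w/4\text{ for fewer than }D\text{ indices }v.\tag{5}$$
Indeed, split $[r]$ into $w$ intervals of length $B$, and let each window take one random element from each interval. By Hoeffding's inequality and a union bound, (5) fails with probability at most $2^rN^De^{-wD/32}\le(2/e)^r<1$.

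**The code.** Choose $H\in\mathbb F_2^{h\times w}$ such that every nontrivial combination of its rows has weight greater than $w/4$. A random matrix works, since $2^he^{-w/8}<1$.

Let $\mathrm{wt}(\sigma)$ be the least Hamming weight of a solution of $Hz=\sigma$. Let $\sigma^*$ maximize it, and put $g=\mathrm{wt}(\sigma^*)\le h$. Counting, and bounding binary entropy by $2\sqrt x$, gives $2^h\le\sum_{i\le g}\binom wi\le2^{2\sqrt{gw}}$. Thus $g/w\ge2^{-2p-16}$, and the choice of $B$ yields
$$4pr\varepsilon\le\sqrt B\,g.\tag{6}$$

**Encoding a bit.** Let $b$ be a uniform bit and $\Sigma=\mathbb F_2^N$. We generate $z_1,\dots,z_p\in\Sigma^r$ as follows.

1. Every node $v$ above level 1 gets an independent uniform key $\kappa_v\in\mathbb F_2^h$. Nodes of level 1 have key $0$.
2. The top group has value $b$. The group $(v,\kappa)$ has value $\mathbf 1[\kappa=\kappa_v]$.
3. A group of level $\ell$ with value $b'$ independently marks its nodes *on* or *off* according to $\mathcal D_{b'}$, with $\gamma=1/(10p^2o_\ell)$.
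4. A node $v$ of level $\ell$ owns the $v$th bit of $z_{\ell,i}$ for each $i\in W_v$. Let $\sigma_v$ be the image of these $w$ bits under $H$. The bits are uniform subject to $\sigma_v=\kappa_v$ if $v$ is on, and $\sigma_v=\kappa_v+\sigma^*$ if $v$ is off. All other bits are uniform.

Write $z_{p+1}=b$.

**Lemma 7.** For $\ell\in[p]$ and $|I|\le r/8$, the variable $z_{\ell+1}$ is uniform and independent of $(z_1,\dots,z_{\ell-1},z_\ell|_I)$.

*Proof.* For $\ell<p$, the keys of level $\ell+1$ are uniform and independent of the marks on that level. So $z_{\ell+1}$ is uniform.

Now condition on $b$ and on all choices above level $\ell$. If $|I\cap W_v|\le w/4$, the columns of $H$ at positions outside $I$ have full rank. The bits of $v$ inside $I$ are then uniform, whatever $\sigma_v$ is. By (5), fewer than $D$ nodes of level $\ell$ remain. By Lemma 6, the joint law of their marks does not depend on the conditioning.

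The tuple $(z_1,\dots,z_{\ell-1},z_\ell|_I)$ can be generated from these marks, the keys of levels at most $\ell$, and fresh randomness. So its law does not depend on the conditioning either. ∎

A node $v_1$ of level 1 determines a path $v_1,\dots,v_p$ and labels $\kappa'_1=0,\kappa'_2,\dots,\kappa'_p$, where $v_{\ell-1}$ belongs to the group $(v_\ell,\kappa'_\ell)$. Define
$$G(z)=\min_{\text{paths}}\sum_{\ell=1}^p\mathrm{wt}(\sigma_{v_\ell}+\kappa'_\ell)\in[0,pg].$$

**Lemma 8.** $\mathbb E[G\mid b=0]-\mathbb E[G\mid b=1]\ge0.8g$.

*Proof.* For either value of $b$, with probability at least $1-1/(10p)$ the OR of the marks in every group equals the group's value. Assume this event.

If $b=1$, start at a top node that is on. Repeatedly descend to an on node in the group labeled by the true key. This path shows $G=0$.

If $b=0$, every path has an off node at the top. Let $v_\ell$ be its lowest off node. Either $\ell=1$ or $v_{\ell-1}$ is on, and in both cases $\kappa'_\ell=\kappa_{v_\ell}$. This node contributes $\mathrm{wt}(\sigma^*)=g$.

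The two expectations are therefore at least $0.9g$ and at most $0.1g$, respectively. ∎

**Points.** Let $M$ be the largest integer with $N(M|\Sigma|)^{pw}\le k$. All earlier parameters are independent of $k$, so $M=\Theta(k^{1/(pw)})$.

A point $x\in X$ chooses a symbol $(a_{\ell,i},u_{\ell,i})\in[M]\times\Sigma$ for each position $(\ell,i)\in[p]\times[r]$. It is the $0/1$ indicator vector of these $pr$ choices, in dimension $prM|\Sigma|\le k$. Note that $|X|\le k^B$.

A *mask* $y_\ell$ consists of $r$ functions $y_{\ell,i}:[M]\to\Sigma$. Given masks $y_1,\dots,y_p$, set
$$z_{\ell,i}(x)=u_{\ell,i}+y_{\ell,i}(a_{\ell,i}).$$
For $\ell\le p$, let $\mu_\ell(x)$ be the density of $(z_1,\dots,z_\ell)$ relative to the uniform law, evaluated at $z(x)$. Define $\mu_{p+1}$ in the same way from the law of $(z_1,\dots,z_p)$ given $b$, and write $y_{p+1}=b$.

Each $\mu_\ell$ depends only on $y_1,\dots,y_\ell$, has mean $1$, and is at most $C_0=|\Sigma|^{pr}$. Put $\psi_\ell=\mu_{\ell+1}-\mu_\ell$.

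**Lemma 9.** Fix $\ell\in[p]$, fix all $y_j$ with $j\ne\ell$, and let $y_\ell$ be uniform. For every $a\in\mathbb R^X$,
$$\mathbb E\langle a,\psi_\ell\rangle^2\le C_0^2\,2^rM^{-r/8}\langle a,a\rangle.$$

*Proof.* For $x,x'\in X$, let $I$ be the set of $i$ with $a_{\ell,i}=a'_{\ell,i}$. Given $z_\ell(x)$, the string $z_\ell(x')$ is fixed on $I$ and uniform outside $I$.

If $|I|\le r/8$, Lemma 7 says that averaging over the positions outside $I$ makes the two densities in $\psi_\ell(x')$ equal. Hence $\mathbb E\,\psi_\ell(x)\psi_\ell(x')=0$.

For each $x$, at most a $2^rM^{-r/8}$ fraction of the points $x'$ have $|I|>r/8$. For those pairs use $|\psi_\ell|\le C_0$ and $2|a(x)a(x')|\le a(x)^2+a(x')^2$. ∎

**Centers.** For each path, consider every assignment of symbols to the $pw$ positions $(\ell,i)$ with $i\in W_{v_\ell}$ that gives $\sigma_{v_\ell}=\kappa'_\ell$ for all $\ell$ after unmasking. Let $Q_y$ contain $\sqrt B$ times the indicator vector of each such assignment. Then $|Q_y|\le k$.

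The least number of positions in which $x$ disagrees with one of these assignments is $G(z(x))$. Points and centers both have squared norm $pr$, so
$$\mathrm{dist}^2(x,Q_y)=2pr-2\sqrt B\,\big(pw-G(z(x))\big)\le2pr.\tag{7}$$

**Proof of Theorem 1.** Suppose $4pS\le M^{r/32}$. Let $\delta,\xi>0$ be small constants depending only on $\varepsilon$ and $p$. Choose the masks independently and uniformly.

Start the game of Lemma 4 with $f_1=\mu_1+p\delta$ and $\omega_0=1$. In round $\ell$, apply Lemma 5 to $\omega_{\ell-1}L_\ell$, obtaining weights $\omega$ and a projection $\Pi_\ell$. Set
$$\omega_\ell=\omega\,\omega_{\ell-1},\qquad f_{\ell+1}=f_\ell+\omega_\ell(\psi_\ell-\Pi_\ell\psi_\ell).$$
Then $f_{\ell+1}-f_\ell\perp L_\ell$.

By induction, $f_\ell$ depends only on $y_1,\dots,y_\ell$. Thus $L_\ell$, $\omega_\ell$ and $\Pi_\ell$ depend only on $y_1,\dots,y_{\ell-1}$. Lemma 9 and (4) give $\mathbb E\|\Pi_\ell\psi_\ell\|_\infty^2=O(M^{-r/16})$. For large $k$ we can therefore fix masks such that $\|\Pi_\ell\psi_\ell\|_\infty\le\delta$ for all $\ell$ and both values of $b$.

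Summing the steps gives
$$f_{\ell+1}=\Big[\sum_{j\le\ell}(\omega_{j-1}-\omega_j)\mu_j+\omega_\ell\mu_{\ell+1}\Big]+\Big[p\delta-\sum_{j\le\ell}\omega_j\Pi_j\psi_j\Big].$$
The first bracket is pointwise a convex combination of densities. It equals $\mu_{\ell+1}$ outside a $p\delta$ fraction of $X$. The second bracket lies in $[0,2p\delta]$. Hence $f_{\ell+1}\ge0$ and $\mathbb E|f_{\ell+1}-\mu_{\ell+1}|\le(C_0+2)p\delta$, so the sequence is legal.

The two values of $b$ share $f_1,\dots,f_p$. Lemma 4 gives two valid streams with the same output.

By Lemma 8 and (7), the costs of $Q_y$ on the two versions of $\mu_{p+1}$ are at most $2pr$ and differ by at least $1.6\sqrt B\,g$. A common $(1\pm\varepsilon)$ estimate allows a difference of at most $4pr\varepsilon$. By (6), this is a contradiction once $\delta$ and $\xi$ are small enough.

So $4pS>M^{r/32}$. For large $k$, this gives $S\ge k^{B/(33p)}\ge k^{2^{-50p}/\varepsilon^2}$. The sparsity is $pr=O(\varepsilon^{-2}\log(1/\varepsilon))$, and the stream length is $k^{O(B)}$. ∎

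### 7.3 Solutions in any number of passes

The last lemma shows that a few linear measurements cannot certify that the uniform density clusters badly.

**Lemma 10.** There is an absolute constant $c_2>0$ with the following property. For every $\varepsilon>0$ and large $k$, there is a set $X$ of $k^{O_\varepsilon(1)}$ points, of the form stated in Theorem 2, such that the following holds. If $1\in L$ and $\dim L\le k^{1+c_2\log(1+1/\varepsilon)}$, then some $f\ge0$ satisfies
$$f-1\perp L,\qquad(1+\varepsilon)\,\mathrm{opt}(f)\le\mathrm{opt}(1)-\Omega_\varepsilon(1).$$

*Proof.* In both cases below we take $\omega,\Pi$ from Lemma 5 and set
$$f=1+(1-\delta)\,\omega\,(\psi-\Pi\psi).$$
Then $f-1\perp L$, and in particular $\mathbb Ef=1$.

**Case 1: $\varepsilon\le6^{-6}$.** Put $r=\lfloor\log_6(1/\varepsilon)\rfloor\ge6$, $d=\lfloor3k/2\rfloor$ and $\delta=3^{-r}/48$. Let $X$ consist of the indicator vectors of the $r$-subsets of $[d]$. It suffices to treat $\dim L\le k^{r/3}$.

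*The uniform cost.* We may assume that all centers lie in the convex hull of $X$. Each then has at most $rd^{1/3}$ coordinates larger than $d^{-1/3}$. A random $x$ contains two such coordinates of a single center with probability $O(kd^{2/3}/d^2)=o(1)$.

Let $t_i=\max_{q\in Q}(2q_i-|q|_2^2)_+\in[0,1]$. Outside the event just described,
$$\mathrm{dist}^2(x,Q)\ge r-\max_{i\in x}t_i-o(1)\ge r-1+\prod_{i\in x}(1-t_i)-o(1).$$
For any $j$ coordinates of one center $q$, the sum of $2q_i-|q|_2^2$ is at most $2\sqrt j\,|q|_2-j|q|_2^2\le1$. Thus $\sum_it_i\le k$. Sampling $r$ indices with or without replacement differs by $o(1)$, so
$$\mathrm{opt}(1)\ge r-1+(1-k/d)^r-o(1)=r-1+3^{-r}-o(1).$$

*The planted cost.* Choose $y\in\{\pm1\}^d$ uniformly and let $\psi(x)=-\prod_{i\in x}y_i$. Then $\mathbb E\langle a,\psi\rangle^2=\langle a,a\rangle/|X|$. By (4), with probability $1-o(1)$ we have $\|\Pi\psi\|_\infty\le\delta$, and hence $f\ge0$. Also with probability $1-o(1)$, the set $Q=\{e_i:y_i=-1\}$ has between $1$ and $k$ elements.

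A point that contains a negative index pays $r-1$. Every other point pays $r+1$ and has $\psi=-1$, so these points have total $f$-mass at most $3\delta$. Therefore
$$(1+\varepsilon)\,\mathrm{opt}(f)\le(1+\varepsilon)(r-1+6\delta)\le r-1+\tfrac34\,3^{-r}.$$

**Case 2: $\varepsilon>6^{-6}$.** Let $X=\{0,1\}^d$ with $d=\lceil16\ln k\rceil$, and put $\delta=1/(200(1+\varepsilon))$. Fix an absolute $c_0>0$ such that at most $k^{1/4}$ Fourier characters have degree at most $c_0\ln k$. In this range $\log(1+1/\varepsilon)=O(\delta)$, so it suffices to treat $\dim L\le m=k^{1+c_0\delta}$.

*The uniform cost.* Rounding the centers to the cube multiplies the cost by at most $4$. At most a $ke^{-d/8}\le1/2$ fraction of $X$ lies within Hamming distance $d/4$ of the rounded centers. So $\mathrm{opt}(1)\ge d/32$.

*The planted cost.* Let $\mathsf T$ be the noise operator that flips each bit with probability $\delta$. Split it as $\mathsf T_{\rm lo}+\mathsf T_{\rm hi}$ at degree $c_0\ln k$. The operator norm of $\mathsf T_{\rm hi}$ is at most $\rho=k^{-2c_0\delta}$.

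Let $\varphi(x)=(\varphi_i(x))_i$ be the basis from Lemma 5, and let $\tilde\varphi=\mathsf T_{\rm hi}\varphi$. By Markov's inequality, the set $Z=\{q:|\tilde\varphi(q)|_2^2\le\rho^2m/\delta\}$ has measure at least $1-\delta$.

Draw $q_1,\dots,q_k$ independently and uniformly. Let $\sigma$ be the density that puts mass $1/k$ on each $q_j\in Z$, so its expectation is $\mathbf 1_Z$. Set $\psi=\mathsf T_{\rm hi}(\sigma-\mathbf 1_Z)$.

For each $x$, the value $\Pi\psi(x)$ is a centered average of $k$ independent copies of $\mathbf 1_Z(q)\,\varphi(x)\cdot\tilde\varphi(q)$. This variable has absolute value at most $\rho m/\delta$ and second moment at most $\rho^2m/\delta$. Since $\rho m=k^{1-c_0\delta}$, Bernstein's inequality and a union bound over $X$ give $\|\Pi\psi\|_\infty\le\delta/2$ with probability $1-o(1)$.

Each Fourier coefficient of $\sigma-\mathbf 1_Z$ has mean zero and variance at most $1/k$. Hence $\mathbb E\|\mathsf T_{\rm lo}(\sigma-\mathbf 1_Z)\|_\infty\le k^{-1/4}$.

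So, for some sample, $\psi-\Pi\psi$ is pointwise within $\delta$ of $\mathsf T\sigma-\mathsf T\mathbf 1_Z$. It follows that
$$0\le f\le\mathsf T\sigma+\big(1-(1-\delta)\,\omega\,\mathsf T\mathbf 1_Z\big)+\delta.$$
With centers $q_1,\dots,q_k$, the first term costs at most $\delta d$. The other two have total mass at most $4\delta$. Thus $(1+\varepsilon)\,\mathrm{opt}(f)\le5(1+\varepsilon)\delta d=d/40$. ∎

**Proof of Theorem 2.** Suppose $4pS+2\le k^{1+c_2\log(1+1/\varepsilon)}$. Apply Lemma 4 with $\xi=1/k$ and $f_1=\dots=f_p=1$. This determines both $L_p$ and the output. Let $L$ be spanned by $L_p$, the constant function, and $\mathrm{dist}^2(\cdot,Q)$ if the output is a set $Q$ of centers. Take $f$ from Lemma 10.

Both $f_{p+1}=1$ and $f_{p+1}=f$ are legal. The error $\xi$ changes their optimal costs by only $o(1)$. By Lemma 10, no single number is a correct estimate for both streams.

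If the output is a set $Q$, then $\mathrm{cost}(f,Q)=\mathrm{cost}(1,Q)\ge\mathrm{opt}(1)$. So $Q$ is not a $(1+\varepsilon)$-approximation on the second stream. The theorem follows with $c_1=c_2/2$. ∎

## 8 Why does it work?

This section gives intuition only.

A randomized sketch keeps a sample that the stream cannot anticipate. A deterministic sketch may also watch some points closely, but the adversary knows which ones. Lemma 5 leaves those points essentially unchanged and edits the rest. The algorithm is left with coarse averages.

Coarse averages still reveal something. In the instance of Theorem 1, they can expose the mask $y_1$. The next pass can then read the keys of level 2 and expose $y_2$, and so on. The query $Q_y$ knows all the masks at once, and each of its centers checks only one path.

A center touches a $1/B$ fraction of the positions. After scaling, it changes a squared distance by a relative amount of order $1/\sqrt B$, so $B$ can be of order $1/\varepsilon^2$ for fixed $p$. To see the hidden information, a sketch must track a constant fraction of the positions of a level jointly. That takes $k^{\Omega(B)}$ counters.
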